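# Exp-Concavity Determines the Logarithmic Regret of Proper Linear Prediction with Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is proper if it commits to a weight vector before seeing the instance. We determine the leading term of the minimax regret of proper linear prediction in $\mathbb R^d$, with competitors of norm at most $U$ and instances of norm at most $R$. The losses may be any family of nonnegative, convex, twice continuously differentiable functions, not all minimized at zero, whose first two derivatives are uniformly bounded on $[-UR,UR]$. As $T\to\infty$ with everything else fixed, the regret is $(d/(2c)+o(1))\ln T$, where $c$ is the exp-concavity constant on that interval. It is superlogarithmic if $c=0$. The coefficient is $de^{UR}/2$ for the logistic loss, and $d(UR+Y)^2$ for the square loss with labels in $[-Y,Y]$. We attain the latter without knowing $U$. For the square loss with $UR\ge Y$ we also find, up to universal constants, the minimax small-loss regret for $d\ge2$ and the minimax excess risk of proper estimators from $n$ examples. This risk is $\min\{Y^2,\,URY/\sqrt n,\,dU^2R^2/n\}$.

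## 1 Introduction

In online linear prediction, a learner suffers losses of the form $g_t(w_t^\top x_t)$ and is compared with the best fixed vector in hindsight. Two protocols are in use. In online convex optimization the learner is *proper*: it selects $w_t$ before $x_t$ is disclosed. In online regression the learner sees $x_t$ first, so its prediction may be nonlinear in $x_t$.

Exp-concavity is the standard sufficient condition for a proper learner to have logarithmic regret [Hazan et al., 2007]. Orabona, Cesa-Bianchi and Gentile [2012] showed that, if the losses are also smooth, the horizon $T$ inside the logarithm can be replaced by the loss $L_T^*$ of the best competitor. For the square loss, their upper bound has the coefficient $d(UR+Y)^2$ and requires knowing $U$. Their lower bound has the coefficient $dY^2$, as does the bound of the improper forecaster of Vovk [2001] and Azoury and Warmuth [2001]. The ratio of the two coefficients can be arbitrarily large.

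Exp-concavity is also known to be the right quantity for particular hard families of functions, such as those of portfolio selection [Ordentlich and Cover, 1998]. This does not tell us whether it is the right quantity for the loss one actually uses.

We prove that it is, for every nontrivial smooth convex loss of a linear prediction, in the sense of Section 2. The minimax regret $V_T$ of proper learners satisfies
$$\lim_{T\to\infty}\frac{V_T}{\ln T}=\frac d{2c},$$
where $c$ is the exp-concavity constant on the range of the competitors' predictions. The lower bound allows randomized learners whose vectors have arbitrary norm. Hence exp-concavity is necessary for logarithmic regret. Its role is that of mixability in prediction with expert advice [Vovk, 1998].

For the square loss, the coefficient $d(UR+Y)^2$ is therefore exactly optimal. We show that knowing $U$ is unnecessary: a single proper algorithm has the coefficient $d(\|u\|R+Y)^2$ in front of the logarithm of the loss of $u$, for all $u$ at once.

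For the logistic loss, Hazan et al. [2014] proved that proper learners cannot have regret $\mathrm{poly}(UR)\ln T$. Improper ones achieve $\frac d2\ln T+O(1)$ [Kakade and Ng, 2004]; see also Foster et al. [2018]. We find that the proper coefficient is exactly $\frac d2e^{UR}$.

For the square loss with $UR\ge Y$, our method gives non-asymptotic results. When $d\ge2$, we obtain the minimax regret up to universal constants as a function of $d,U,R,Y,T$ and a bound on $L_T^*$. Sakaue [2026] gives minimax small-loss rates for the class of all Lipschitz convex losses, which is a different problem.

We then turn to least squares with $n$ independent examples. Shamir [2015] proved that, for $UR\ge2Y$, every estimator returning a linear predictor has worst-case excess risk at least of order
$$\min\{Y^2,\ URY/\sqrt n,\ (U^2R^2+dY^2)/n\},$$
and conjectured that constrained least squares attains this rate. Vaškevičius and Zhivotovskiy [2023] disproved the conjecture. For $R=Y=1$, $U\asymp\sqrt d$ and large $n$, they showed that this particular estimator can have excess risk of order $d^{3/2}/n$, while nonlinear predictors achieve $d/n$ [Forster and Warmuth, 2002]. To our knowledge, the best rate over all proper estimators was not known.

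We show that the sum $U^2R^2+dY^2$ must be replaced by the product $dU^2R^2$. In the example above, every proper estimator pays order $d^2/n$ once $n\ge d^3$. We also determine how much of this cost is removed by unlabeled data.

Our lower bounds build on three earlier ideas:

- The Bayesian argument with one coin per direction is due to Vovk [2001].
- Rare long instances are balanced against frequent short ones, as in Hazan et al. [2014] and Shamir [2015].
- Grünwald and Kotłowski [2010] showed, for one-parameter exponential families, that misspecification rescales the logarithmic redundancy of in-model predictors.

We add two observations. Very short instances can cancel a gradient while contributing almost no curvature. With nearly parallel directions in place of orthogonal ones, a single competitor can sit at the least exp-concave point of the loss in all $d$ directions.

## 2 Definitions

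Let $\mathcal S,\mathcal X\subset\mathbb R^d$ be compact convex sets with nonempty interior, with $\mathcal X=-\mathcal X$. The predictions $u^\top x$, for $u\in\mathcal S$ and $x\in\mathcal X$, form an interval $I=[-Z,Z]$. For Euclidean balls of radii $U$ and $R$ we have $Z=UR$. Let $\mathcal G$ be a family of functions satisfying the following.

**(A1)** Each $g\in\mathcal G$ is nonnegative, convex and twice continuously differentiable on $\mathbb R$. Moreover, $|g'|$ and $g''$ are bounded on $I$, uniformly over $\mathcal G$.

**(A2)** Some $g_0\in\mathcal G$ has $g_0'(0)\ne0$.

If (A2) fails, the zero vector minimizes every loss and there is nothing to learn. The *exp-concavity constant* is
$$c=\inf\left\{\frac{g''(z)}{g'(z)^2}\ :\ g\in\mathcal G,\ z\in I,\ g'(z)\ne0\right\}.$$
It is the largest $c\ge0$ for which all the functions $e^{-cg}$ are concave on $I$.

At step $t$, a proper learner picks $w_t\in\mathbb R^d$, possibly at random. It then observes $(x_t,g_t)\in\mathcal X\times\mathcal G$ and suffers $\ell_t(w_t)$, where $\ell_t(w)=g_t(w^\top x_t)$. We write
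$$\widehat L_T=\sum_{t=1}^T\ell_t(w_t),\qquad L_T(u)=\sum_{t=1}^T\ell_t(u),\qquad L_T^*=\min_{u\in\mathcal S}L_T(u).$$
The minimax regret $V_T$ is the infimum over proper learners of the supremum over sequences of $\mathbb E[\widehat L_T]-L_T^*$.

By *square loss* we mean $g_t(z)=(z-y_t)^2$ with $|y_t|\le Y$, where $\mathcal S$ and $\mathcal X$ are the Euclidean balls of radii $U$ and $R$. In this case, $V_T(L)$ is the minimax regret over the sequences with $L_T^*\le L$. Since $L_T(0)\le TY^2$, we have $V_T=V_T(TY^2)$. In algorithms and proofs for the square loss we take $R=1$. The general case follows by dividing the instances by $R$ and multiplying the vectors by $R$.

The symbols $\gtrsim$ and $\asymp$ hide universal positive constants, and $\|v\|_A^2=v^\top Av$.

## 3 Upper bounds

The first two bounds of this section refine standard analyses so that they match the lower bounds of Section 4. The third concerns a new algorithm.

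We begin with the exponentially weighted average of Hazan et al. [2007]. A prior that charges the boundary of $\mathcal S$ gives the sharp coefficient.

**Theorem 1.** *Assume (A1), (A2) and $c>0$. A deterministic learner playing in $\mathcal S$ has regret at most $\frac d{2c}\ln T+C$ for all $T$, where $C$ does not depend on $T$ or on the sequence.*

*Proof.* Let $G>0$ and $H$ bound the norms of the gradients and Hessians of the losses on $\mathcal S$. Let $\Pi$ be the Euclidean projection on $\mathcal S$, let $\mathbb B$ be the unit ball, and let $\mu$ be the law of $\Pi(v)$ for $v$ uniform on $\mathcal S+2\mathbb B$. The learner plays the mean of the distribution proportional to $e^{-cL_{t-1}}d\mu$. Jensen's inequality for $e^{-c\ell_t}$ and telescoping give
$$\widehat L_T\le-\frac1c\ln\int e^{-cL_T}d\mu.$$

Let $u$ minimize $L_T$ on $\mathcal S$, and put $\nu=\nabla L_T(u)/(GT)$. Then $\|\nu\|\le1$, and $\nu^\top(w-u)\ge0$ for all $w\in\mathcal S$. Take $v=u-\nu+\xi$ with $\|\xi\|\le T^{-1/2}$, and let $w=\Pi(v)$. The projection inequality $(v-w)^\top(u-w)\le0$ reads
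$$\|w-u\|^2+\nu^\top(w-u)\le\xi^\top(w-u).$$
Thus $\|w-u\|\le\|\xi\|$, and both terms on the left are at most $1/T$. It follows that $L_T(w)\le L_T(u)+G+H/2$. These points $v$ have probability $T^{-d/2}\,\mathrm{vol}(\mathbb B)/\mathrm{vol}(\mathcal S+2\mathbb B)$. Restricting the integral to them gives the bound. □

### 3.1 Square loss

Define
$$\Psi(L)=U^2R^2\left(1+d\ln\Big(1+\frac{\sqrt L}{dUR}\Big)\right).$$
This function interpolates between the small-loss rates of Srebro et al. [2010] and Orabona et al. [2012].

**Theorem 2.** *For the square loss with $UR\ge Y$, we have $V_T(L)\le\min\{TY^2,\,19\,\Psi(L)\}$.*

*Proof.* Playing zero gives the first bound. For the second, put $s=\sqrt L/(dU)$ and $\lambda=2+d\min\{s,1\}$. Let $F_t(w)=\lambda\|w\|^2+L_t(w)$, and play the minimizer $w_t$ of $F_{t-1}$ on $\mathcal S$. Set $A_t=\lambda I+\sum_{j\le t}x_jx_j^\top$. Whenever $w_t+\Delta\in\mathcal S$,
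$$F_t(w_t+\Delta)-F_{t-1}(w_t)-\ell_t(w_t)\ge\|\Delta\|_{A_t}^2+2(w_t^\top x_t-y_t)x_t^\top\Delta\ge-\ell_t(w_t)\|x_t\|_{A_t^{-1}}^2.$$
Take $\Delta=w_{t+1}-w_t$ and sum over $t$. Lemma 3 in the Appendix, with $\gamma_t=\ell_t(w_t)/B^2$ and $B=U+Y$, bounds the regret $\rho$ by
$$\rho\le\lambda U^2+\varphi(\widehat L_T),\qquad\varphi(a)=dB^2\ln\Big(1+\frac a{d\lambda B^2}\Big).$$
We may assume $\rho\ge0$. Since $\widehat L_T\le L+\rho$ and $\varphi'\le1/2$, we get $\rho\le2\lambda U^2+2\varphi(L)$.

If $s\le1$, then $\varphi(L)\le L/\lambda\le dsU^2$. If $s>1$, then $\varphi(L)\le4dU^2\ln(1+s^2)\le8dU^2\ln(1+s)$. In both cases we conclude by $\min\{s,1\}\le\ln(1+s)/\ln2$. □

### 3.2 Competitors of unknown norm

The preceding proof uses the constraint only to bound the learner's loss. A proper learner cannot obtain such a bound by clipping its predictions. Algorithm 1 instead penalizes each vector by the largest loss it could suffer. After each step, it raises the penalty enough to pay for that step. Growing regularizers serve a related purpose in the square-root bounds of Jacobsen and Cutkosky [2023] and Cutkosky and Mhammedi [2024].

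**Algorithm 1** Regularization by the worst-case loss

> Initialize: $\lambda_0=4$, and let $b(w)=\|w\|+Y$.
>
> For $t=1,2,\dots$
> 1. Play $w_t=\operatorname{argmin}_{w\in\mathbb R^d}\ \lambda_{t-1}b(w)^2+L_{t-1}(w)$.
> 2. Observe $(x_t,y_t)$ and set $A_t=\lambda_{t-1}I+\sum_{j\le t}x_jx_j^\top$.
> 3. Set $q_t=\ell_t(w_t)\,\|x_t\|^2_{A_t^{-1}}\big/\,b(w_t)^2$.
> 4. Set $\lambda_t=\lambda_{t-1}+q_t/(1-2/\lambda_{t-1})^2$.

**Theorem 3.** *For the square loss with $\|x_t\|\le R$ and $|y_t|\le Y$, Algorithm 1 satisfies, for all $T$ and all $u\in\mathbb R^d$,*
$$\widehat L_T-L_T(u)\le B_u^2\big(Q_u+5\ln(1+Q_u)+4\big),$$
*where*
$$B_u=\|u\|R+Y,\qquad Q_u=d\ln\Big(\frac{5B_u^4}{Y^4}+\frac{L_T(u)}{2dY^2}\Big).$$

*Proof.* Let $F_t=\lambda_tb(\cdot)^2+L_t$ and $a_t=\lambda_t-\lambda_{t-1}$. We first show that
$$\min F_t\ge\min F_{t-1}+\ell_t(w_t).\tag{1}$$
Write $\lambda=\lambda_{t-1}$ and $b_t=b(w_t)$. Since $\ell_t(w_t)\le b_t^2$, we have $q_t\le1/\lambda$. The function $b(w)^2-\|w\|^2$ is convex, and $w_t$ minimizes $F_{t-1}$. Therefore, for any $\Delta$ and $\sigma=\|\Delta\|_{A_t}/b_t$,
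$$\begin{aligned}F_t(w_t+\Delta)-F_{t-1}(w_t)-\ell_t(w_t)&\ge\|\Delta\|_{A_t}^2+2(w_t^\top x_t-y_t)x_t^\top\Delta+a_tb(w_t+\Delta)^2\\&\ge b_t^2(\sigma^2-2\sigma\sqrt{q_t})+a_tb(w_t+\Delta)^2.\end{aligned}$$
This is nonnegative if $\sigma\ge2\sqrt{q_t}$. Otherwise $\|\Delta\|\le b_t\sigma/\sqrt\lambda\le2b_t/\lambda$. The last term is then at least $a_tb_t^2(1-2/\lambda)^2=b_t^2q_t$, so the total is at least $b_t^2(\sigma-\sqrt{q_t})^2$. This proves (1). Summing over $t$ gives
$$\widehat L_T\le L_T(u)+\lambda_TB_u^2.\tag{2}$$

Let $Q=\sum_tq_t$. From $a_t\le4q_t\le1$ we get $\lambda_T\le4+4Q$. We also get $a_t/\lambda_{t-1}\le1/4$, and hence $a_t/\lambda_{t-1}\le\frac54\ln(\lambda_t/\lambda_{t-1})$. Summing the inequality $a_t\le q_t+4a_t/\lambda_{t-1}$ yields
$$\lambda_T\le4+Q+5\ln(\lambda_T/4)\le4+Q+5\ln(1+Q).$$

It remains to show $Q\le Q_u$. Put $s=Q/d$ and $\beta=B_u^2/Y^2\ge1$. Apply Lemma 3 with $\gamma_t=\ell_t(w_t)/b_t^2\le\ell_t(w_t)/Y^2$, and then (2):
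$$e^s\le1+\frac{\widehat L_T}{4dY^2}\le2\beta+\frac{L_T(u)}{4dY^2}+\beta s.$$
Since $\beta s\le\beta e^{s/2}\le(\beta^2+e^s)/2$, we obtain $e^s\le5\beta^2+L_T(u)/(2dY^2)$. □

## 4 Lower bounds

Our main tool is the following experiment. Fix vectors $x_1,\dots,x_k$. With each $x_i$ associate an example of type 1, with loss $f_1(w^\top x_i)$, and an example of type 0, with loss $f_0(w^\top x_i)$. For $\boldsymbol\theta\in(0,1)^k$, the distribution $P_{\boldsymbol\theta}$ picks $i$ uniformly and then picks type 1 with probability $\theta_i$. Let $\mathrm{Risk}(w)$ be the expected loss of $w$, and let
$$\Phi(\theta)=\inf_{z\in\mathbb R}\ \theta f_1(z)+(1-\theta)f_0(z).$$

**Lemma 1.** *Suppose that on a closed interval $J\subset(0,1)$ of length $|J|>0$:*

1. *the infimum is attained at a point $z(\theta)$, and for each $\boldsymbol\theta\in J^k$ some $u\in\mathcal S$ has $u^\top x_i=z(\theta_i)$ for all $i$;*
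2. *$\Phi$ is twice differentiable, $\Phi''\le-m<0$, and $\theta(1-\theta)\ge v>0$.*

*Then there is a prior on $J^k$ such that, for every $n\ge0$ and every possibly randomized $\widehat w\in\mathbb R^d$ computed from $n$ independent draws from $P_{\boldsymbol\theta}$,*
$$\mathbb E\Big[\mathrm{Risk}(\widehat w)-\min_{\mathcal S}\mathrm{Risk}\Big]\ge\frac{m/2}{n/(kv)+4\pi^2/|J|^2}.\tag{3}$$
*On $T$ such draws, the expected regret of any proper learner is at least the sum of these bounds over $n=0,\dots,T-1$.*

*Proof.* Draw the $\theta_i$ independently from the density $\frac2{|J|}\cos^2\big(\pi(\theta-\theta_J)/|J|\big)$ on $J$, where $\theta_J$ is the midpoint. This density has Fisher information $4\pi^2/|J|^2$. Reveal the index and type of each draw to the learner, and let $\bar\theta_i$ be the posterior mean of $\theta_i$.

The risk is affine in $\boldsymbol\theta$. Hence the posterior expected risk of $\widehat w$ is at least $\frac1k\sum_i\Phi(\bar\theta_i)$. By condition 1, $\min_{\mathcal S}\mathrm{Risk}=\frac1k\sum_i\Phi(\theta_i)$. By condition 2,
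$$\Phi(\theta_i)\le\Phi(\bar\theta_i)+\Phi'(\bar\theta_i)(\theta_i-\bar\theta_i)-\frac m2(\theta_i-\bar\theta_i)^2,$$
and the linear term has mean zero. So the left side of (3) is at least $\frac m{2k}\sum_i\mathbb E(\theta_i-\bar\theta_i)^2$.

One draw has Fisher information $1/(k\theta_i(1-\theta_i))\le1/(kv)$ about $\theta_i$. Lemma 4 in the Appendix, applied conditionally on the other coordinates, gives (3).

For the last claim, $w_t$ is computed from $t-1$ draws, and $L_T^*$ is at most the loss of the risk minimizer in $\mathcal S$. □

**Theorem 4.** *Under (A1) and (A2),*
$$\lim_{T\to\infty}\frac{V_T}{\ln T}=\frac d{2c},$$
*where the right side is $+\infty$ if $c=0$.*

*Proof.* Fix $0<K<1/c$. By Theorem 1, it suffices to show that $\liminf V_T/\ln T\ge dK/2$. By the definition of $c$, there are $g_1\in\mathcal G$ and $z\in I$ with
$$g_1'(z)^2>Kg_1''(z).\tag{4}$$

*Choice of the point.* Suppose first that $g_1''$ vanishes on $I$, so that $g_1$ is affine there with nonzero slope. Use the examples $(\varepsilon_tx,g_1)$, with a fixed nonzero $x\in\mathcal X$ and independent uniform signs $\varepsilon_t$. By convexity, the learner's expected loss is at least $Tg_1(0)$. On the other hand,
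$$L_T(u)=Tg_1(0)+g_1'(0)\,u^\top x\sum_t\varepsilon_t,$$
and $u^\top x$ ranges over an interval of positive length. So $V_T$ grows at least as $\sqrt T$, and we are done.

Otherwise, we can arrange that $g_1''(z)>0$ in (4). Indeed, if $g_1''(z)=0$, move $z$ to the nearest point of the closure of $\{z'\in I:g_1''(z')>0\}$. This changes neither $g_1'(z)$ nor $g_1''(z)$, and (4) persists in a neighborhood. By continuity, there is then a point $z_0$ satisfying (4) with $g_1''(z_0)>0$ and $0<|z_0|<Z$.

*Choice of the directions.* The products $u^\top x$ of interior points of $\mathcal S$ and $\mathcal X$ form a symmetric interval with supremum $Z$. So there is an interior point $u_0$ of $\mathcal S$ such that the hyperplane $\{x:u_0^\top x=z_0\}$ meets the interior of $\mathcal X$. This hyperplane misses the origin. It therefore contains linearly independent $x_1,\dots,x_d\in\mathcal X$. The map $u\mapsto(u^\top x_i)_{i\le d}$ is invertible, so the image of $\mathcal S$ contains a neighborhood of $(z_0,\dots,z_0)$.

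*Choice of the examples.* Type 1 is $(x_i,g_1)$ and type 0 is $(\delta x_i,g_0)$, where $0<|\delta|\le1$. Thus $f_1=g_1$ and $f_0(z)=g_0(\delta z)$. Put
$$a=f_1'(z_0),\qquad b=f_0'(z_0)=\delta g_0'(\delta z_0).$$
By (A2), we can fix the sign of $\delta$ so that $ab<0$ for all small $|\delta|$. Then $\theta_0=|b|/(|a|+|b|)$ lies in $(0,1)$ and satisfies $\theta_0a+(1-\theta_0)b=0$.

Since $f_1''(z_0)>0$, the implicit function theorem gives, for $\theta$ near $\theta_0$, a continuously differentiable stationary point $z(\theta)$ of $\theta f_1+(1-\theta)f_0$ with $z(\theta_0)=z_0$. It is a global minimizer by convexity. Evaluating all functions at $z(\theta)$, we have
$$\Phi'=f_1-f_0,\qquad\Phi''=-\frac{(f_1'-f_0')^2}{\theta f_1''+(1-\theta)f_0''}.$$
In particular,
$$\theta_0(1-\theta_0)\,|\Phi''(\theta_0)|=\frac{|a|\,(|a|+|b|)}{f_1''(z_0)+|a|\,f_0''(z_0)/|b|}.\tag{5}$$
As $\delta\to0$, we have $b\to0$ and
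$$\frac{f_0''(z_0)}{|b|}=\frac{|\delta|\,g_0''(\delta z_0)}{|g_0'(\delta z_0)|}\to0.$$
So (5) tends to $g_1'(z_0)^2/g_1''(z_0)>K$. Fix $\delta$ for which (5) exceeds $K$.

On a short enough interval $J$ around $\theta_0$, both conditions of Lemma 1 hold with $k=d$ and $mv>K$. None of these choices depends on $T$. Summing (3) gives $V_T\ge\frac{dK}2\ln T-O(1)$. □

**Corollary 1.** *Fix $d\ge1$ and $U,R,Y>0$, and let $\mathcal S,\mathcal X$ be the balls of radii $U,R$. As $T\to\infty$:*

1. *for the square loss, $V_T=(1+o(1))\,d(UR+Y)^2\ln T$;*
2. *for the logistic loss $g(z)=\ln(1+e^{-z})$, $V_T=(1+o(1))\,\frac d2e^{UR}\ln T$.*

*Proof.* The ratio $g''/(g')^2$ equals $1/(2(z-y)^2)$ in the first case and $e^z$ in the second. □

Since $L_T^*\le TY^2$ for the square loss, the coefficient of $\ln L_T^*$ in a small-loss bound cannot be below $d(UR+Y)^2$ either. By Theorem 3, Algorithm 1 has the optimal coefficient for every radius simultaneously.

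### 4.1 Finite horizons for the square loss

For the square loss the experiment can be made explicit.

**Lemma 2.** *Consider the square loss with $R=1$ and $U\ge Y$, and let $1\le k\le d$ be an integer. There is an experiment satisfying the conditions of Lemma 1 for which the right side of (3) is at least*
$$\kappa\,\frac{kU^2}{n+k^2U^2/Y^2},\qquad\text{where }\kappa=\frac1{1024\pi^2}.$$
*Consequently, $V_T\ge\kappa kU^2\ln\big(1+TY^2/(k^2U^2)\big)$.*

*Proof.* Let $e_0,\dots,e_k$ be orthonormal and put $x_i=(e_0+e_i)/\sqrt2$. The span of the $x_i$ has dimension $k$, and we identify it with a subspace of $\mathbb R^d$. Let $\delta=Y/U$. Type 1 is the instance $x_i$ with label $0$. Type 0 is the instance $\delta x_i$ with label $Y/2$. Thus $f_1(z)=z^2$ and $f_0(z)=\delta^2(z-U/2)^2$.

With $D=\theta+(1-\theta)\delta^2$, direct calculation gives
$$z(\theta)=\frac{U\delta^2(1-\theta)}{2D},\qquad z'(\theta)=-\frac{U\delta^2}{2D^2},\qquad\Phi(\theta)=\frac{Y^2\theta(1-\theta)}{4D},\qquad\Phi''(\theta)=-\frac{Y^2\delta^2}{2D^3}.$$
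Take $J=[\delta^2/4,\ \delta^2(1+k^{-1/2})/4]$. On $J$ we have $\delta^2\le D\le3\delta^2/2$. So condition 2 holds with $m=Y^2/(8\delta^4)$ and $v=\delta^2/8$.

For condition 1, let $z_*=z(\delta^2/4)\in[0,U/2]$. The formula for $z'$ gives $|z(\theta)-z_*|\le U/(8\sqrt k)$ on $J$. The vector
$$u=\sqrt2\,z_*e_0+\sqrt2\sum_{i=1}^k\big(z(\theta_i)-z_*\big)e_i$$
satisfies $u^\top x_i=z(\theta_i)$ and $\|u\|^2\le U^2/2+U^2/32\le U^2$. Projecting it on the span of the $x_i$ preserves both properties.

The right side of (3) equals $Y^2/(128\,n\delta^2/k+1024\pi^2k)$, which gives the first claim. The second follows from $\sum_{n=0}^{T-1}(n+a)^{-1}\ge\ln(1+T/a)$. □

The shared coordinate $e_0$ is what produces the product $kU^2$. With orthogonal directions, the mean squared prediction of a competitor on the $x_i$ would be at most $U^2/k$. Here it is of order $U^2$.

**Theorem 5.** *For the square loss with $UR\ge Y$, $d\ge2$ and $0\le L\le TY^2$,*
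$$V_T(L)\asymp\min\left\{TY^2,\ \ U^2R^2\Big(1+d\ln\Big(1+\frac{\sqrt L}{dUR}\Big)\Big)\right\}.$$

*Proof.* The upper bound is Theorem 2. Let $s=\sqrt L/(dU)$.

Suppose that $L\ge U^2$. Use the experiment of Lemma 2 for $\lfloor L/Y^2\rfloor\ge L/(2Y^2)$ steps, and fill the remaining steps with zero instances and zero labels. Then $L_T^*\le L_T(0)\le L$, so
$$V_T(L)\ge\kappa kU^2\ln\Big(1+\frac{L}{2k^2U^2}\Big).$$
Choose $k=d$ if $s\ge1$, and $k=\lfloor ds\rfloor\ge ds/2$ otherwise. In both cases $V_T(L)\gtrsim dU^2\ln(1+s)$. Since $d\ln(1+s)\ge\ln(1+ds)\ge\ln2$, this is of order $\Psi(L)$.

Suppose now that $L<U^2$, so that $\Psi(L)\le2U^2$. Let $\delta=Y/U$ and $p=\delta^2/2$, and draw one uniform sign $\sigma$. Independently at each step, present the instance and label $((e_1+\sigma e_2)/\sqrt2,\,0)$ with probability $p$, and $(\delta e_1,\,Y/2)$ otherwise. The competitor $\frac U2(e_1-\sigma e_2)$ has zero loss.

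As long as no example of the first kind has appeared, $w_t$ is independent of $\sigma$. If $a$ is its first coordinate, its conditional expected loss is at least
$$\frac p2a^2+(1-p)\delta^2\Big(a-\frac U2\Big)^2\ge\frac{\delta^2}4\cdot\frac{U^2}8=\frac{Y^2}{32}.$$
For $t-1\le1/\delta^2$, this event has probability $(1-p)^{t-1}\ge1/2$. Hence $V_T(L)\ge\min\{TY^2,U^2\}/64$. □

## 5 Least squares with random design

Let $(x_i,y_i)$, for $i\le N$, be independent draws from an unknown distribution with $\|x\|\le R$ and $|y|\le Y$. An estimator sees all $N$ instances and the first $n$ labels. The usual supervised problem is the case $N=n$. A proper estimator returns a vector $\widehat w\in\mathbb R^d$ of any norm. With $\mathrm{Risk}(w)=\mathbb E(w^\top x-y)^2$, let $\mathcal E(n,N)$ be the minimax value, over proper estimators, of
$$\mathbb E\,\mathrm{Risk}(\widehat w)-\min_{\|u\|\le U}\mathrm{Risk}(u).$$

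**Theorem 6.** *For all $d\ge1$, $N\ge n\ge1$ and $UR\ge Y$, we have $\mathcal E(n,N)\asymp\min\{Y^2,\ \epsilon_1+\epsilon_2\}$, where*
$$\epsilon_1=\min\Big\{\frac{URY}{\sqrt n},\frac{dY^2}n\Big\},\qquad\epsilon_2=\min\Big\{\frac{URY}{\sqrt N},\frac{dU^2R^2}N\Big\}.$$
*In particular,*
$$\mathcal E(n,n)\asymp\min\Big\{Y^2,\ \frac{URY}{\sqrt n},\ \frac{dU^2R^2}n\Big\}.$$

The main new point is the lower bound $\epsilon_2$. The lower bound $\epsilon_1$ is standard. For $N=n$, the upper bound combines known rates [Srebro et al., 2010, Koren and Levy, 2015, Gonen and Shalev-Shwartz, 2018], and we adapt the stability argument of these works.

The theorem shows that the extra cost of properness comes from not knowing the distribution of the instances. This is consistent with the rate $dY^2/n$ for a known design distribution [Tsybakov, 2003], and with the asymptotic gains from unlabeled data found by Azriel et al. [2022].

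*Proof of Theorem 6. Lower bounds.* Give the estimator all $N$ labels, and use Lemma 2 with $k=\min\{d,\lceil Y\sqrt N/U\rceil\}$. The excess risk is at least
$$\frac{\kappa Y^2}{NY^2/(kU^2)+k}\ge\frac{\kappa Y^2}{NY^2/(dU^2)+2Y\sqrt N/U+1}\gtrsim\min\{Y^2,\epsilon_2\}.$$

Next, take orthonormal $x_1,\dots,x_k$, and let the two types be the labels $Y$ and $-Y$ on $x_i$. Then $z(\theta)=Y(2\theta-1)$ and $\Phi(\theta)=4Y^2\theta(1-\theta)$. Lemma 1 applies with $m=8Y^2$, $v=3/16$, and $J$ centered at $1/2$ with length $\frac12\min\{1,U/(Y\sqrt k)\}$. The unlabeled instances are independent of $\boldsymbol\theta$ and of the labeled sample, so they only act as randomization. Taking $k=\min\{d,\lceil U\sqrt n/Y\rceil\}$ gives
$$\mathcal E(n,N)\gtrsim\frac{Y^2}{n/k+1+kY^2/U^2}\gtrsim\min\{Y^2,\epsilon_1\}.$$

*Upper bound.* Let $\epsilon=\epsilon_1+\epsilon_2$. If $\epsilon>Y^2$, return zero. Otherwise $\epsilon_2\le Y^2$, which implies $\epsilon_2\ge U^2/N$. Hence $\lambda=32N\epsilon/U^2$ is at least 32.

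Put $\tilde y_i=(N/n)y_i$ for $i\le n$ and $\tilde y_i=0$ for $i>n$. Define
$$f_i(w)=(w^\top x_i)^2-2\tilde y_iw^\top x_i,\qquad\widehat w=\operatorname*{argmin}_{\|w\|\le U}\ \lambda\|w\|^2+\sum_{i=1}^Nf_i(w).$$
For fixed $w$, we have $\mathbb E\sum_if_i(w)=N(\mathrm{Risk}(w)-\mathrm{Risk}(0))$. Let $(x_i^\circ,\tilde y_i^\circ)$ be an independent copy of $(x_i,\tilde y_i)$, with associated function $f_i^\circ$. The expected excess risk $e\ge0$ of $\widehat w$ then satisfies
$$Ne\le\lambda U^2+\sum_{i=1}^N\mathbb E\big[f_i^\circ(\widehat w)-f_i(\widehat w)\big].\tag{6}$$

Fix $i$, and let $w^\circ$ be the estimate computed with $f_i^\circ$ in place of $f_i$. Set
$$\Delta=w^\circ-\widehat w,\qquad\zeta=\nabla f_i(w^\circ)-\nabla f_i^\circ(\widehat w),\qquad M=\lambda I+\sum_{j=1}^Nx_jx_j^\top+x_i^\circ(x_i^\circ)^\top.$$
Adding the first-order optimality conditions of $\widehat w$ and $w^\circ$ gives $2\|\Delta\|_M^2\le\zeta^\top\Delta$. So $\|\Delta\|_M\le\|\zeta\|_{M^{-1}}/2$. By convexity,
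$$f_i(w^\circ)-f_i(\widehat w)+f_i^\circ(\widehat w)-f_i^\circ(w^\circ)\le\zeta^\top\Delta\le\|\nabla f_i(w^\circ)\|_{M^{-1}}^2+\|\nabla f_i^\circ(\widehat w)\|_{M^{-1}}^2.$$
Exchanging the two copies swaps $\widehat w$ and $w^\circ$ and preserves $M$. Thus the $i$-th summand of (6) is at most
$$4\,\mathbb E\big[(\widehat w^\top x_i^\circ-\tilde y_i^\circ)^2h\big],\qquad\text{where }h=\|x_i^\circ\|_{M^{-1}}^2.$$

We have $h\le1/\lambda$. We also have $\mathbb Eh\le d/N$, because the $N+1$ instances in $M$ are exchangeable and their values of $\|x\|^2_{M^{-1}}$ sum to at most $d$. Moreover, $(\widehat w^\top x_i^\circ)^2\le U^2$. Since $x_i^\circ$ is independent of $\widehat w$,
$$\mathbb E(\widehat w^\top x_i^\circ)^2\le2\,\mathbb E\,\mathrm{Risk}(\widehat w)+2Y^2\le2e+4Y^2.$$
Substituting these bounds in (6) gives
$$e\le\frac{\lambda U^2}N+8\min\Big\{\frac{dU^2}N,\frac{4Y^2}\lambda\Big\}+\frac{16e}\lambda+8\min\Big\{\frac{dY^2}n,\frac{NY^2}{n\lambda}\Big\}.$$
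The first minimum is at most $\epsilon$, since either $dU^2/N\le\epsilon$ or $U^2Y^2/N\le\epsilon^2$. So is the second, since either $dY^2/n\le\epsilon$ or $U^2Y^2/n\le\epsilon^2$. Therefore $e\le48\epsilon+e/2$, that is, $e\le96\epsilon$. □

## 6 Conclusions and open questions

For smooth convex losses of a linear prediction satisfying (A1) and (A2), the exp-concavity constant gives the exact leading term of the minimax regret of proper learners. For the square loss, the factor $(UR+Y)^2$ of Orabona et al. [2012] is thus forced by the protocol, while prior knowledge of $U$ can be dropped. The same factor governs the sample complexity of proper least squares when $UR\ge Y$.

Three questions remain. Theorem 4 is asymptotic, and for the logistic loss its rate can set in only at horizons exponential in $UR$; a finite-horizon formula for general losses would be of interest. Theorem 5 does not cover $d=1$, since its noiseless construction needs two dimensions. Finally, we have not determined the leading coefficient for nonsmooth losses or for vector-valued predictions.

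## Appendix

Both lemmas are known. The first is a weighted form of Lemma 11 of Hazan et al. [2007]. The second is the van Trees inequality [Gill and Levit, 1995].

**Lemma 3.** *Let $\|x_t\|\le1$, $\gamma_t\in[0,1]$, $\lambda>0$ and $A_t\succeq\lambda I+\sum_{j\le t}x_jx_j^\top$. Then*
$$\sum_{t=1}^T\gamma_t\|x_t\|_{A_t^{-1}}^2\le d\ln\Big(1+\frac{\sum_t\gamma_t}{d\lambda}\Big).$$

*Proof.* Let $M_t=\lambda I+\sum_{j\le t}\gamma_jx_jx_j^\top\preceq A_t$. Then
$$\gamma_t\|x_t\|^2_{M_t^{-1}}=1-\frac{\det M_{t-1}}{\det M_t}\le\ln\frac{\det M_t}{\det M_{t-1}}.$$
Sum over $t$ and use $\det M_T\le(\operatorname{tr}M_T/d)^d$. □

**Lemma 4.** *Let $\theta$ have a continuously differentiable density $q$ on a compact interval, vanishing at the endpoints. Let $\omega$ take finitely many values, with positive smooth probabilities $P_\theta(\omega)$ and Fisher information at most $\mathcal I$. Then every estimator satisfies*
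$$\mathbb E\big(\widehat\theta(\omega)-\theta\big)^2\ge\Big(\mathcal I+\int(q')^2/q\Big)^{-1}.$$

*Proof.* Let $S=\partial_\theta\ln\big(q(\theta)P_\theta(\omega)\big)$. Integration by parts gives $\mathbb E[(\widehat\theta-\theta)S]=1$. The score of $P_\theta$ has conditional mean zero, so $\mathbb ES^2\le\mathcal I+\int(q')^2/q$. Apply the Cauchy–Schwarz inequality. □
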